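# Regression with infinite-variance elliptical covariates: From Fisher information to entropy power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in dimension $d$ when the covariates form a Gaussian scale mixture with a power-law tail of index $2a<2$. We ask which property of the noise determines the best achievable error. For every known noise law, as $d\to\infty$ and $n/d\to\infty$, we prove that the optimal squared error, divided by $(d/n)^{1/a}$, converges in probability to an explicit constant. The noise enters through a single number $N_a$, a fractional integral of its Fisher information along the heat flow. As $a\to1$, $N_a$ tends to the inverse Fisher information. As $a\to0$, under mild integrability conditions, it tends to Shannon's entropy power. A message-passing algorithm comes arbitrarily close to the optimal constant. In contrast, if the noise is non-Gaussian, $N_a>0$ and $\ln n=o(\sqrt d)$, every ridge-regularised M-estimator whose loss is convex with a unique minimum misses it by a constant factor. This includes the optimally tuned Huber estimator, and maximum likelihood for logistic or Laplace noise.

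## 1 Introduction

Suppose that a vector $\beta_\star\in\mathbb R^d$ is to be recovered from $n=\alpha d$ independent observations of the linear model
$$y_i=\beta_\star^\top x_i+\eta_i,\qquad x_i=\sigma_iz_i,\qquad z_i\sim\mathcal N(0,I_d/d),\qquad \sigma_i\sim\varrho, \tag{1}$$
where $\sigma_i$, $z_i$ and the noise $\eta_i$ are independent. The usual tool is a regularised M-estimator,
$$\hat\beta_{\rho,\lambda}\in\arg\min_\beta\ \sum_{i=1}^n\rho(y_i-\beta^\top x_i)+\frac\lambda2\|\beta\|^2. \tag{2}$$
For regular noise, finite-variance covariates and abundant data, classical theory says that the noise matters only through its Fisher information, and that maximum likelihood is efficient.

Adomaityte, Defilippis, Loureiro and Sicuro [1] found that covariates of infinite variance make estimation faster. For $\varrho(\sigma)\sim2ac_0\,\sigma^{-2a-1}$ with $0<a<1$, their replica analysis of ridge regression gives, at large $\alpha$,
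$$\frac1d\|\hat\beta-\beta_\star\|^2\simeq\frac{\operatorname{Var}(\eta)}{(\tilde\sigma_0^2\alpha)^{1/a}},\qquad \tilde\sigma_0^2:=\frac{c_0\,\pi a}{\sin\pi a}. \tag{3}$$
They checked numerically that the exponent is Bayes-optimal. This leaves open the counterpart of the Cramér–Rao bound: *what replaces the variance in Eq. (3) when the best estimator is used?* The inverse Fisher information is the natural guess. We show that, whenever it is positive, this guess is correct only for Gaussian noise.

**A noise power for each tail —** Let $Z\sim\mathcal N(0,1)$ be independent of $\eta$. Let $p_t$ be the density of $\eta+\sqrt tZ$, and let $I(t)=\int (p_t')^2/p_t$ be its Fisher information. Define
$$J_a:=\int_0^\infty t^{-a}I(t)\,dt,\qquad N_a(\eta):=\Big(\frac{\sin\pi a}{\pi}\,J_a\Big)^{-1/a}, \tag{4}$$
with $N_a=0$ if $J_a=\infty$. The number $N_a$ is finite for every noise law, and for Gaussian noise it is the variance.

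**Main contributions —** In the limit $d\to\infty$, $\alpha\to\infty$, we prove the following.

- The optimal error is given by Eq. (3) with $N_a(\eta)$ in place of the variance. The noise law is known but arbitrary, and $\alpha$ may diverge at any speed.
- The numbers $N_a$ decrease in $a$, from the entropy power (under mild integrability conditions) to the inverse Fisher information. They are superadditive, so they join the entropy power inequality to the Blachman–Stam inequality.
- For non-Gaussian noise with $N_a>0$, and $\ln n=o(\sqrt d)$, no convex loss with a unique minimum makes Eq. (2) efficient, whatever the value of $\lambda$.

**Related works —** The closest work is [1], whose replica equation for the Bayes error can be used to guess Eq. (4) (see Section 3.1). Its explicit large-$\alpha$ constants for infinite-variance covariates concern the square loss. Takanami, Takahashi and Kabashima [17] recently computed the leading Bayes constant for stable designs, both entrywise and elliptical, by the replica method and for Gaussian noise. In fixed dimension, limit laws of M-estimators with infinite-variance regressors go back to Davis and Wu [9]. El Karoui [11] analysed M-estimators on high-dimensional elliptical designs under moment conditions.

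For Gaussian designs at fixed $\alpha$, the Bayes error was established by Barbier et al. [4]. The smoothed information $I(t)$ also governs the optimal convex losses of [2, 5, 16]. Compton and Schramm [8] characterise optimal rates for Gaussian designs and mixtures of symmetric log-concave noises through the Hellinger modulus, up to logarithmic factors. The fractional Fisher information of Toscani [19] uses fractional derivatives in space and differs from $J_a$.

Our proofs borrow several ideas. The algorithm is a variant of that of Donoho and Montanari [10]. Comparing the information in new samples with the current error is an idea of Reeves and Pfister [14], which we combine with an exact scaling symmetry. The study of $N_a$ adapts Stam's heat-flow argument [7, 15] and the single-crossing property of [13]. The analysis of Eq. (2) examines the equality case of a Cauchy–Schwarz bound of the kind used in [5, 16].

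## 2 High-dimensional asymptotics

**Assumption 2.1 (Data).** The data follow Eq. (1), with fixed laws for $\sigma>0$ and $\eta$. Outside a bounded set, $\sigma$ has a density satisfying $\varrho(\sigma)\sim2ac_0\,\sigma^{-2a-1}$ as $\sigma\to\infty$, where $a\in(0,1)$ and $c_0>0$.

**Assumption 2.2 (Regime).** Both $d$ and $\alpha=n/d$ tend to infinity.

Assumption 2.1 covers the Pareto and inverse-gamma scales of [1] with $a<1$, and Gaussian covariates contaminated by them. We use the normalised error
$$\mathcal E(\hat\beta):=(\tilde\sigma_0^2\alpha)^{1/a}\,\frac1d\|\hat\beta-\beta_\star\|^2 .$$
By *the Gaussian prior* we mean $\beta_\star\sim\mathcal N(0,\beta_0^2I_d)$ with $\beta_0>0$ fixed. Estimators may be randomised and may depend on the laws of $\sigma$ and $\eta$.

**Theorem 2.3 (Optimal error).** *Under Assumptions 2.1–2.2, the following hold for every $\epsilon>0$.*

*(i) There is an estimator with $\sup_{\beta_\star}\mathbb P\big(\mathcal E(\hat\beta)>N_a+\epsilon\big)\to0$.*

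*(ii) Under the Gaussian prior, every estimator satisfies $\mathbb P\big(\mathcal E(\hat\beta)<N_a-\epsilon\big)\to0$.*

*(iii) If also $\ln n=o(d)$, the Bayes risk $\inf_{\hat\beta}\mathbb E\,\mathcal E(\hat\beta)$ under the Gaussian prior tends to $N_a$.*

The estimator in (i) selects $O(d)$ samples of large norm. On these it performs one least-absolute-deviation fit and a bounded number of matrix–vector products. By a diagonal argument, (iii) also covers the order of limits in [1], namely $d\to\infty$ followed by $\alpha\to\infty$.

Write $I(0)\in(0,\infty]$ for the Fisher information of $\eta$, and $h$ for differential entropy.

**Theorem 2.4 (Interpolation).** *Let $\eta$ have any law.*

*(i) The map $a\mapsto N_a$ is nonincreasing. If $\eta$ is not Gaussian, it is strictly decreasing wherever it is positive.*

*(ii) As $a\to1$, $N_a\to1/I(0)$.*

*(iii) If $\mathbb E\ln(1+|\eta|)<\infty$ and $N_a>0$ for some $a$, then $N_a\to e^{2h(\eta)}/(2\pi e)$ as $a\to0$.*

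*(iv) If $\eta'$ is independent of $\eta$, then $N_a(\eta+\eta')\ge N_a(\eta)+N_a(\eta')$.*

For centred Gaussian noise, tuned ridge regression is the posterior mean and so is optimal. The next result shows that this case is exceptional.

**Theorem 2.5 (Inefficiency of M-estimators).** *Let Assumptions 2.1–2.2 hold with $\ln n=o(\sqrt d)$ and the Gaussian prior. Suppose that $\eta$ is not Gaussian and $N_a>0$. There is $\gamma>0$, depending only on $a$ and the law of $\eta$, with the following property. Take any deterministic sequences of penalties $\lambda\ge0$ and of convex losses $\rho:\mathbb R\to\mathbb R$, each with a unique minimum point. With probability tending to one, every minimiser in Eq. (2) satisfies*
$$\mathcal E(\hat\beta_{\rho,\lambda})\ge(1+\gamma)N_a .$$

Theorem 2.3 is proved in Appendices B and C, Theorem 2.4 in Appendix D, and Theorem 2.5 in Appendix E. None of the proofs uses the replica method.

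## 3 Discussion

### 3.1 The origin of the constant

For additive noise, the replica equation of [1] for the Bayes error $\varepsilon$ can be written as
$$\varepsilon^{-1}=\beta_0^{-2}+\alpha\,\mathbb E\big[\sigma^2I(\sigma^2\varepsilon)\big].$$
If $\mathbb E\sigma^2<\infty$, the expectation tends to $I(0)\,\mathbb E\sigma^2$ as $\varepsilon\to0$. If $a<1$ and $J_a<\infty$, it is dominated by $\sigma^2\asymp1/\varepsilon$ and behaves as $ac_0J_a\varepsilon^{a-1}$, which leads to Eq. (4). Only $\Theta(d)$ samples are this large, however large $n$ is. The problem therefore stays high-dimensional as $\alpha\to\infty$, and the noise is seen at every smoothing level $t$.

### 3.2 Examples

**The hardest noise depends on the covariates —** For standard Cauchy noise, $N_a$ runs from $8\pi/e\approx9.25$ at $a=0$ down to $2$ at $a=1$. This noise is thus less harmful than $\mathcal N(0,4)$ when $a$ is near $1$, and more harmful when $a$ is near $0$.

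**Irregular noise —** For uniform noise, the two edges give $I(t)\asymp t^{-1/2}$ as $t\to0$, so $N_a>0$ exactly when $a<1/2$. For $a\ge1/2$, the optimal error is $o(\alpha^{-1/a})$. For $a<1/2$, infinite Fisher information improves only the constant.

### 3.3 Why one loss is not enough

An efficient estimator must treat a sample of scale $\sigma$ using the score $S=-p_t'/p_t$ at $t=\sigma^2\varepsilon$. The heat equation for $p_t$ gives the viscous Burgers equation
$$\partial_tS+S\,\partial_yS=\tfrac12\,\partial_y^2S. \tag{5}$$
An M-estimator instead uses the derivative of a Moreau envelope of $\rho$, with parameter proportional to $\sigma^2$. These derivatives solve the inviscid Burgers equation. For log-concave noise the two can be matched at one value of $t$, which is how optimal losses are built for Gaussian designs [2, 5]. Matching them on an interval forces $\partial_y^2S=0$, that is, Gaussian noise.

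We do not treat non-convex losses in Theorem 2.5, nor adaptation to an unknown noise law. When $N_a=0$ we do not identify the exact rate.

# Appendix

## A Rescaling and an information bound

Put $b=(c_0\alpha)^{1/a}$, $t_i=\sigma_i^2/b$ and $\theta=\sqrt b\,\beta_\star$, so that
$$y_i=\sqrt{t_i}\,z_i^\top\theta+\eta_i. \tag{6}$$
For $w\in\mathbb R^d$ write $|w|=\|w\|/\sqrt d$, and set $e_\star=(aJ_a)^{-1/a}$. Then $\mathcal E(\hat\beta)$ and $N_a$ are obtained from $|\hat\theta-\theta|^2$ and $e_\star$ by multiplying by the same factor $(\pi a/\sin\pi a)^{1/a}$. We therefore compare $|\hat\theta-\theta|^2$ with $e_\star$. The abbreviation w.h.p. means with probability tending to one.

We may assume that the $t_i$ are observed. Indeed, redrawing $\sigma_i$ from its conditional law given $x_i$ leaves the joint law of $(\sigma_i,x_i,\eta_i)$ unchanged.

Let $\mu_n=n\,\mathrm{Law}(t_1)$ and $\nu(dt)=at^{-a-1}dt$ on $(0,\infty)$. By Assumption 2.1, for each $\epsilon>0$ there is $M$ such that, on $(M/b,\infty)$, the density of $\mu_n/d$ with respect to $\nu$ lies in $[1-\epsilon,1+\epsilon]$. In particular, $\mu_n/d\to\nu$ in total variation on each $[t_0,\infty)$ with $t_0>0$.

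The function $I$ is nonincreasing and satisfies $I(t)\le1/t$. Suppose for the rest of this appendix that $J_a<\infty$, and define
$$H(t)=\tfrac12\int_0^tI(u)\,du .$$
Then $H$ is concave, $tI(t)\le2H(t)$, and $H(t)\le\frac12t^a\int_0^tu^{-a}I(u)\,du=o(t^a)$ as $t\to0$. Moreover,
$$\int H(rt)\,\nu(dt)=\tfrac12J_ar^a,\qquad \int H(t)\,\big|\mu_n/d-\nu\big|(dt)\to0. \tag{7}$$
The identity follows from Fubini's theorem. For the limit, split the integral at $M/b$ and use $\alpha H(M/b)\to0$.

Write $\mathrm{MI}$ for mutual information, $P_x$ for the law of $\eta+x$, and $Q_t$ for the law with density $p_t$.

**Lemma A.1.** *We have $\mathrm{MI}(Z;\eta+\sqrt tZ)=\mathbb E\,\mathrm{KL}(P_{\sqrt tZ}\|Q_t)\le H(t)$. If $t\le t'\le e^\delta t$, then*
$$\mathbb E\,\mathrm{KL}(P_{\sqrt tZ}\|Q_{t'})\le e^{3\delta/2}H(t).$$

*Proof.* Let $W$ be a Brownian motion and $V=W_{u+\epsilon}-W_u$, with $u>0$. As in [3], apply the Gaussian log-Sobolev inequality to $V\mapsto p_u(y-V)$ and integrate over $y$. This gives $\mathrm{MI}(V;\eta+W_u+V)\le\epsilon I(u)/2$. The chain rule over a partition of $[u_0,t]$, with mesh tending to zero, then gives
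$$\mathrm{MI}(W_t-W_{u_0};\eta+W_t)\le\tfrac12\int_{u_0}^tI(u)\,du.$$
Let $u_0\to0$ and use the weak lower semicontinuity of mutual information.

For the second claim, the $\mathcal N(0,t)$ density is at most $e^{\delta/2}$ times the $\mathcal N(0,t')$ density. Since divergences are nonnegative, the left side is at most $e^{\delta/2}H(t')\le e^{3\delta/2}H(t)$. ∎

## B The estimator: proof of Theorem 2.3(i)

Fix $\bar e>e_\star$, and choose $q\in(0,1/2)$ with $(1-2q)aJ_a>\bar e^{-a}$. The value $J_a=\infty$ is allowed. Split the sample into three groups with proportions $q$, $q$ and $1-2q$. Write $\xi_i=\eta_i/\sqrt{t_i}$ and $\tilde y_i=y_i/\sqrt{t_i}=z_i^\top\theta+\xi_i$. The argument applies to any deterministic sequence $\theta$, which gives the uniformity in (i).

**A rough estimate.** Choose $t_0$ with $qt_0^{-a}=2048$, and $M>0$ with $\mathbb P(|\eta|\le M\sqrt{t_0})\ge3/4$. Take the first $m=1024d$ samples of the first group that have $t_i\ge t_0$. With probability $1-e^{-\Omega(d)}$, there are enough such samples and at least half of those taken have $|\xi_i|\le M$. Condition on the $t_i$ and $\xi_i$.

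Let $\theta^{\rm L}$ minimise $\sum_i|\tilde y_i-z_i^\top\theta'|$ over $\theta'$, the sum running over these samples. Then $\theta-\theta^{\rm L}$ minimises the convex function
$$L(w)=\sum_i\big(|\xi_i+z_i^\top w|-|\xi_i|\big).$$
Consider the sphere $|w|=B:=8M$. Each term has nonnegative mean, and the mean is at least $B\sqrt{2/\pi}-2M\ge B/2$ when $|\xi_i|\le M$. Hence $\mathbb EL(w)\ge mB/4$. Symmetrisation and contraction give
$$\mathbb E\sup_{|w|=B}|L-\mathbb EL|\le4B\sqrt{md}=mB/8.$$
The supremum is $B\sqrt m$-Lipschitz in the standard Gaussian vectors $\sqrt d\,z_i$. So $L>0$ on the sphere with probability at least $1-e^{-m/128}$. Since $L(0)=0$, convexity yields
$$\mathbb P\big(|\theta^{\rm L}-\theta|>B\big)\le e^{-\Omega(d)}. \tag{8}$$

**Calibration.** Let $e=|\theta^{\rm L}-\theta|^2$, and fix $\omega>0$ with $\mathbb E\cos(\omega\eta)>0$. Average $\cos\big(\omega(y_i-\sqrt{t_i}z_i^\top\theta^{\rm L})\big)$ over the samples of the second group with $t_i\ge1$. The result is
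$$\mathbb E[\cos(\omega\eta)]\int_1^\infty\exp(-\omega^2te/2)\,\nu(dt)+o_{\rm P}(1).$$
The main term is continuous and strictly decreasing in $e$. Inverting it gives $\hat e\in[0,B^2]$ with $\hat e-e\to0$ in probability. Set $\theta^0=\theta^{\rm L}+\sqrt{B^2-\hat e}\,G$, with an independent $G\sim\mathcal N(0,I_d)$. Then $|\theta^0-\theta|^2\to e_0:=B^2$ in probability.

**The nonlinearities.** Given $e_k>0$, let $\pi_k$ be the measure on pairs $(t,r)$ under which $t$ has intensity $(1-2q)\nu$ and $r=\eta/\sqrt t+\sqrt{e_k}Z$. Let $s_k(t,\cdot)$ be minus the logarithmic derivative of the density of $r$ given $t$. In $L^2(\pi_k)$,
$$\|s_k\|^2=(1-2q)\int tI(te_k)\,\nu(dt)=(1-2q)aJ_a\,e_k^{a-1}>\bar e^{-a}e_k^{a-1}.$$
For $\psi\in C_c^\infty((0,\infty)\times\mathbb R)$, integration by parts gives $\int\partial_r\psi\,d\pi_k=\int\psi s_k\,d\pi_k$. Such functions are dense in $L^2(\pi_k)$, so we can choose one, $\psi_k$, with
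$$\int\partial_r\psi_k\,d\pi_k=1,\qquad 0<e_{k+1}:=\int\psi_k^2\,d\pi_k\le\bar e^{\,a}e_k^{1-a}.$$
Thus $\ln(e_k/\bar e)\le(1-a)^k\ln(e_0/\bar e)$, and $\limsup_ke_k\le\bar e$.

**Message passing.** Fix $T$. Keep the samples of the third group with $t_i\ge t_{\min}$, where $t_{\min}>0$ lies below the supports of $\psi_0,\dots,\psi_{T-1}$. Let $A$ have their $z_i$ as rows. With $\psi_{-1}=0$, iterate
$$r^k=\tilde y-A\theta^k+\psi_{k-1}(t,r^{k-1}),\qquad\theta^{k+1}=\theta^k+A^\top\psi_k(t,r^k),$$
where $\psi_k$ acts coordinatewise. We use the following special case of [6, Theorem 1 and Corollary 2].

> **State evolution.** Let $A\in\mathbb R^{m\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, with $m/d$ converging in $(0,\infty)$. Let $u^0$ and $\chi_1,\dots,\chi_m$ be deterministic, with $|u^0|^2\to e_0>0$ and $d^{-1}\sum_i\delta_{\chi_i}\to\pi$ weakly. Let $g_k(v,\chi)$ and $\partial_vg_k$ be bounded and continuous. Put $e_{k+1}=\int\mathbb E\,g_k(\sqrt{e_k}Z,\chi)^2d\pi$, assumed positive, and $c_k=\int\mathbb E\,\partial_vg_k(\sqrt{e_k}Z,\chi)\,d\pi$. With $g_{-1}=0$, define
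> $$v^k=Au^k-g_{k-1}(v^{k-1},\chi),\qquad u^{k+1}=A^\top g_k(v^k,\chi)-c_ku^k.$$
> Then $|u^k|^2\to e_k$ in probability for each fixed $k$.

Condition on $\theta^0$ and on $\chi_i=(t_i,\xi_i)$, which are independent of the entries of $A$. The required limits hold in probability, hence almost surely along a further subsequence of any subsequence. Take $u^k=\theta^k-\theta$, $v^k=\xi-r^k$ and $g_k(v,\chi)=\psi_k(t,\xi-v)$, so that $c_k=-1$. We obtain $|\theta^T-\theta|^2\to e_T$ in probability. Choosing $\bar e$ close to $e_\star$ and then $T$ large proves (i). ∎

## C The lower bound: proof of Theorem 2.3(ii)–(iii)

Part (ii) is trivial if $J_a=\infty$, so assume $J_a<\infty$ until it is proved. A *Poisson sample of intensity $\mu$* consists of a Poisson process $\{t_j\}$ of intensity $\mu$, with a pair $(z_j,y_j)$ generated by Eq. (6) at each point. For intensities proportional to $\nu$, adding samples is exactly equivalent to enlarging $\theta$. This fixes the information carried by new samples, and they can carry that much only if the current error is large enough.

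### C.1 The information in new samples

**Lemma C.1.** *Let $\theta$ be random, and let $\hat\theta_1,\dots,\hat\theta_L$ be functions of an observation $\mathcal G$. Let $R=\min_\ell|\theta-\hat\theta_\ell|^2$, and suppose $\mathbb ER\le\tau$. Let $D'$ be a Poisson sample of intensity $\mu$ whose covariates and noise are independent of $(\theta,\mathcal G)$. Then, for $\delta\in(0,1)$,*
$$\mathrm{MI}(\theta;D'\mid\mathcal G)\le e^{3\delta/2}\int H\big(t(\mathbb ER+9\delta)\big)\,\mu(dt)+C(L,\tau,\delta).$$

*Proof.* Add to the list the shifted estimators $\hat\theta_\ell+2\sqrt\delta\,(1,\dots,1)$. Choose a member $\ell$ of the enlarged list whose squared error $R'$ lies in $[\delta,R+9\delta]$: take the best original estimator if $R\ge\delta$, and its shift otherwise.

Let $k=\lceil\delta^{-1}\ln(R'/\delta)\rceil\ge0$ and $r=\delta e^{k\delta}\in[R',e^\delta R']$. By Jensen's inequality, $\mathbb Ek\le1+\delta^{-1}\ln(9+\tau/\delta)$. So the entropy of $(\ell,k)$ is at most $\ln(2L)+1+\ln(1+\mathbb Ek)\le C(L,\tau,\delta)$. Conditioning on $(\ell,k)$ lowers the mutual information by at most this amount.

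Given $\mathcal G$, $\ell$, $k$ and the new covariates, subtract $\sqrt{t_j}z_j^\top\hat\theta_\ell$ from each $y_j$. Mutual information is at most the mean divergence to any reference law, and we take the reference $\bigotimes_jQ_{t_jr}$. Hence
$$\mathrm{MI}(\theta;D'\mid\mathcal G,\ell,k)\le\mathbb E\sum_j\mathrm{KL}(P_{U_j}\|Q_{t_jr}),\qquad U_j=\sqrt{t_j}\,z_j^\top(\theta-\hat\theta_\ell).$$
Given $\theta$, $\mathcal G$ and the scales, $U_j\sim\mathcal N(0,t_jR')$. Lemma A.1 bounds the right side by $e^{3\delta/2}\,\mathbb E\int H(tR')\,\mu(dt)$. The concavity of $H$ finishes the proof. ∎

### C.2 Scale invariance

**Proposition C.2.** *Let $\theta\sim\mathcal N(0,\tau I_d)$ with $\tau$ fixed. Let $\hat\theta_1,\hat\theta_2$ be randomised estimators based on the $n$ samples, let $\hat\theta_3=0$, and put $R=\min_\ell|\theta-\hat\theta_\ell|^2$. Every limit point $\bar R$ of $\mathbb ER$ satisfies*
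$$aJ_a\bar R^{\,a}\ge1-\bar R/\tau .$$

*Proof.* Write $\nu_d$ for $d$ times the measure $\nu$. Fix $\kappa>1$. Let $D$, $D'$ and $D^+$ be Poisson samples, independent given $\theta$, with respective intensities
$$\nu_d,\qquad(\kappa^a-1)\nu_d,\qquad\mu^+=\big((1+n^{-1/3})\mu_n-\nu_d\big)_+ .$$
Thinning $D\cup D^+$ produces a Poisson$(n+n^{2/3})$ number of i.i.d. samples of the original model. This number is at least $n$, except on an event of vanishing probability that is independent of $\theta$. On that event set the estimators to zero, which changes $\mathbb ER$ by $o(1)$. We may thus regard them as functions of $\mathcal G=(D,D^+,\text{independent randomness})$.

By Eq. (7), $\int H\,d\mu^+=o(d)$. Lemma C.1 with the zero estimator, together with the concavity of $H$, gives $\mathrm{MI}(\theta;D^+)=o(d)$ and $\mathrm{MI}(\theta;D)<\infty$. Conditioning on samples that are independent of $D^+$ given $\theta$ cannot increase $\mathrm{MI}(\theta;D^+)$. So Lemma C.1 and Eq. (7) give
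$$\mathrm{MI}(\theta;D'\mid D)\le\mathrm{MI}(\theta;D'\mid\mathcal G)+o(d)\le\frac d2\,e^{3\delta/2}(\kappa^a-1)J_a(\mathbb ER+9\delta)^a+o(d). \tag{9}$$

For a bound from below, write $\sqrt\kappa\,\theta=\theta'+\theta''$, with independent Gaussian summands of variances $\tau$ and $(\kappa-1)\tau$ per coordinate. The union $D\cup D'$ is sufficient for the pair $(D,D')$ and has intensity $\kappa^a\nu_d$. After its scales are divided by $\kappa$, it is a Poisson sample of intensity $\nu_d$ for the parameter $\theta'+\theta''$. Therefore $\mathrm{MI}(\theta';D,D'\mid\theta'')=\mathrm{MI}(\theta;D)$. The chain rule gives
$$\mathrm{MI}(\theta;D'\mid D)=\mathrm{MI}(\theta'';D,D')\ge\mathrm{MI}(\theta'';\mathcal G,\ell)-o(d),$$
where $\ell$ is the index attaining $R$. Here revealing $D^+$ costs $o(d)$, and revealing $\ell$ costs at most $\ln3$.

Now $\theta''=\frac{\kappa-1}{\sqrt\kappa}\theta+W$, where $W$ has variance $(\kappa-1)\tau/\kappa$ per coordinate and is independent of $(\theta,\mathcal G,\ell)$. The mean squared error of $\frac{\kappa-1}{\sqrt\kappa}\hat\theta_\ell$ as an estimator of $\theta''$ is thus a fraction $\big(1+(\kappa-1)\mathbb ER/\tau\big)/\kappa$ of the variance of $\theta''$. The Gaussian rate–distortion bound yields
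$$\mathrm{MI}(\theta;D'\mid D)\ge\frac d2\ln\frac{\kappa}{1+(\kappa-1)\mathbb ER/\tau}-o(d). \tag{10}$$
Compare Eqs. (9) and (10), and let $d\to\infty$ and then $\delta\to0$. Finally, divide by $\kappa-1$ and let $\kappa\downarrow1$. ∎

### C.3 Conclusion

*Proof of (ii).* Suppose that, along a subsequence, some estimator has $|\hat\theta-\theta|^2\le e_\star-\epsilon$ with probability at least $p>0$. By (i), another estimator has squared error at most $e_\star+p\epsilon/2$ w.h.p.

The prior variance $b\beta_0^2$ diverges. For any fixed $\tau$, we can therefore write $\theta=\theta^{(0)}+\theta^{(1)}$ with independent Gaussian summands and $\theta^{(1)}\sim\mathcal N(0,\tau I_d)$. Treat $\theta^{(0)}$ as auxiliary randomness and subtract it from both estimators. They become randomised estimators of $\theta^{(1)}$, as in Proposition C.2.

Since $R\le|\theta^{(1)}|^2$ is uniformly integrable, $\limsup\mathbb ER\le e':=e_\star-p\epsilon/2$. The proposition gives $(e'/e_\star)^a\ge1-e'/\tau$, which is false for large $\tau$. ∎

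*Proof of (iii).* The lower bound follows from (ii). For the upper bound, project $\theta^T$ onto the ball $\{|\cdot-\theta^{\rm L}|\le B\}$ and then onto the ball $\{|\cdot|\le2\beta_0\sqrt b\}$. By Eq. (8), both balls contain $\theta$ with probability $1-e^{-\Omega(d)}$. On this event the squared error is at most $\min(4B^2,|\theta^T-\theta|^2)$. By Cauchy–Schwarz, the complement contributes $b\,e^{-\Omega(d)}$ to the risk, and this vanishes when $\ln n=o(d)$. The limit superior of the risk is thus at most $e_T$, which can be made smaller than any number above $e_\star$. ∎

## D The noise power: proof of Theorem 2.4

Let $\mathcal I$ denote Fisher information. The Blachman–Stam inequality [7, 15] states that, for independent $X,Y$ of finite Fisher information,
$$1/\mathcal I(X+Y)\ge1/\mathcal I(X)+1/\mathcal I(Y),$$
with equality only if both are Gaussian. It implies $\mathcal I(X+Y)\le q^2\mathcal I(X)+(1-q)^2\mathcal I(Y)$ for all $q\in[0,1]$.

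For $N>0$ put $D_N(t)=I(t)-1/(t+N)$. Then
$$\int_0^\infty t^{-a}D_N(t)\,dt=\frac\pi{\sin\pi a}\big(N_a^{-a}-N^{-a}\big). \tag{11}$$

**(i)** For Gaussian noise, $N_a$ is constant. If $N_a=0$, the integral $J_a$ diverges at the origin, so $N_{a'}=0$ for $a'>a$. In the remaining case, take $N=N_a>0$. By Blachman–Stam, $1/I(t)-t$ is strictly increasing. Since the integral in Eq. (11) vanishes, $D_N$ changes sign exactly once, from positive to negative, at some $t_0$. For $a'>a$,
$$\int t^{-a'}D_N\,dt=\int t^{-a}\big(t^{a-a'}-t_0^{a-a'}\big)D_N\,dt>0,$$
so $N_{a'}<N$.

**(ii)** As $a\to1$, the measure $\pi^{-1}\sin(\pi a)\,t^{-a}dt$ on $(0,1]$ converges to a unit mass at $0$. Also $I(t)\uparrow I(0)$ as $t\downarrow0$. The range $t>1$ contributes $o(1)$, because $I(t)\le1/t$.

**(iii)** We first check that
$$\mathrm{MI}(\eta;\eta+\sqrt tZ)=\frac12\int_t^\infty\Big(\frac1u-I(u)\Big)du. \tag{12}$$
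For bounded $\eta$ this is the I-MMSE formula [12], since the minimum mean squared error of $\eta$ given $\eta+\sqrt uZ$ is $u-u^2I(u)$. In general, condition $\eta$ on $\{|\eta|\le M\}$, multiply both sides by the probability of this event, and let $M\to\infty$.

The left side converges by concavity and lower semicontinuity of mutual information. On the right, the integrand equals
$$u^{-2}\inf_g\mathbb E\big[(\eta-g(\eta+\sqrt uZ))^2;\ |\eta|\le M\big],$$
so it increases with $M$. Its limit is $1/u-I(u)$, because the Fisher informations converge by dominated convergence. Indeed, by Cauchy–Schwarz their weighted integrands are at most $\mathbb E[(\varphi_u'^2/\varphi_u)(y-\eta)]$, where $\varphi_u$ is the $\mathcal N(0,u)$ density. This proves Eq. (12).

The left side of Eq. (12) equals $h(\eta+\sqrt tZ)-\frac12\ln(2\pi et)$. It is finite by the logarithmic moment, on comparing with a Cauchy density. By Lemma A.1, $\eta$ has a density and $0\le h(\eta+\sqrt tZ)-h(\eta)\le H(t)\to0$ as $t\to0$. Consequently $D_N$ is integrable, and
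$$\int_0^\infty D_N\,dt=\lim_{t\to0}\Big[\ln\big(2\pi e(t+N)\big)-2h(\eta+\sqrt tZ)\Big]=\ln\frac N{N_0},\qquad N_0:=\frac{e^{2h(\eta)}}{2\pi e}.$$
By dominated convergence, the integral in Eq. (11) tends to $\ln(N/N_0)$ as $a\to0$. Its sign is that of $N-N_a$. Since $N$ is arbitrary, $N_a\to N_0$.

**(iv)** Write $N=N_a(\eta)$ and $N'=N_a(\eta')$. If either vanishes, the claim holds because convolution lowers $I(t)$. Otherwise, split the Gaussian variance as $qt+(1-q)t$ to get
$$I_{\eta+\eta'}(t)\le q^2I_\eta(qt)+(1-q)^2I_{\eta'}\big((1-q)t\big).$$
Integrating against $t^{-a}$ gives $N_a(\eta+\eta')^{-a}\le q^{1+a}N^{-a}+(1-q)^{1+a}N'^{-a}$. At $q=N/(N+N')$, the right side equals $(N+N')^{-a}$. ∎

## E M-estimators: proof of Theorem 2.5

Rescale the responses so that $e_\star=1$, and subtract a constant so that $\min\rho=0$. Let $\zeta\in(0,1/10)$ be a constant to be chosen, and put $R_1=1+\zeta$ and $R_2=1+2\zeta$. We show that w.h.p. no minimiser has $|\hat\theta-\theta|\le R_1$, which proves the theorem with $\gamma=\zeta$.

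### E.1 Proximal maps and posterior means

In this appendix $Z\sim\mathcal N(0,I_n)$ and $G\sim\mathcal N(0,I_d)$ are independent of each other and of everything else. Recall that $S(u,y)=-p_u'(y)/p_u(y)$. Put
$$u_i=R_2^2t_i,\qquad Y_i=\eta_i+\sqrt{u_i}Z_i,\qquad m_i=\mathbb E[Z_i\mid t_i,Y_i]=\sqrt{u_i}\,S(u_i,Y_i).$$
For $v>0$, define $f_v\in\mathbb R^n$ by
$$(f_v)_i=\frac{Y_i-r_i}{\sqrt{t_i}},\qquad r_i=\arg\min_r\big\{\tfrac12(r-Y_i)^2+vt_i\rho(r)\big\},$$
and write $\hat f_v=f_v/\|f_v\|$.

**Lemma E.1.** *There is $\gamma_0>0$, depending only on $a$ and the noise law, such that w.h.p.:*

*(a) $\|m\|^2=(R_2^{2a}+o(1))\,d$;*

*(b) $(Z-m)^\top\hat f_v=o(\sqrt d)$, uniformly over $v$ with $1\le\|f_v\|\le n$;*

*(c) $\|f_v-R_2m\|^2\ge\gamma_0d$ for all $v>0$.*

*Proof.* (a) We have $\mathbb E[m_i^2\mid t_i]=u_iI(u_i)$, whose integral against $\nu$ is $R_2^{2a}aJ_a=R_2^{2a}$. Since $\mathbb E[m_i^4\mid t_i]\le3$, the law of large numbers applies to the indices with $t_i>t_0$. By Eq. (7) and $uI(u)\le2H(u)$, the other indices contribute in expectation an arbitrarily small multiple of $d$ when $t_0$ is small.

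(b) Each coordinate of $f_v$ has a fixed sign, and its modulus increases continuously from $0$ with $v$. Hence $\|f_v-f_{v'}\|^2\le\|f_v\|^2-\|f_{v'}\|^2$ for $v'\le v$. Let $\mathcal V$ consist of the unit vectors $\hat f_v$ for which $\|f_v\|^2$ is a multiple of $1/n$ in $[1,n^2]$. This set depends only on $(t,Y)$ and has at most $n^3$ elements. It approximates each $\hat f_v$ in (b) to within $2/\sqrt n$, which costs $O_{\rm P}(1)$ because $\|Z-m\|=O_{\rm P}(\sqrt n)$.

Let $Z'$ be a conditionally independent copy of $Z$ given $(t,Y)$. Conditionally, the coordinates of $Z-Z'$ are independent and symmetric. Jensen's inequality and the maximal inequality for Rademacher sums give
$$\mathbb E\max_{\hat f\in\mathcal V}|(Z-m)^\top\hat f|\le\mathbb E\|Z-Z'\|_\infty\sqrt{2\ln(2n^3)}=O(\ln n)=o(\sqrt d).$$

(c) By Eq. (5), the map $(y,u)\mapsto(y-uS,\,S)$ has Jacobian $\partial_uS+S\,\partial_yS=\frac12\partial_y^2S$. This is nonzero somewhere, since $\eta$ is not Gaussian. The image therefore contains an open set, and hence two points $(r,s)$ and $(r',s')$ with $(r-r')(s-s')<0$. Choose small compact neighbourhoods $U,U'\subset\mathbb R\times(0,\infty)$ of preimages of these points. For some $\gamma_1>0$, the strict inequality persists on $U\times U'$, even when each value of $S$ is changed by at most $\gamma_1$.

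W.h.p., each of $U$ and $U'$ contains at least $\gamma_2d$ of the points $(Y_i,u_i)$. The constant $\gamma_2>0$ can be taken independent of $\zeta$, because $p_u>0$ and the $u_i$ have limiting normalised intensity $R_2^{2a}\nu\ge\nu$.

Put $s_i=(f_v)_i/(R_2\sqrt{u_i})$. Then $r_i=Y_i-u_is_i$ and $s_i\in vR_2^{-2}\,\partial\rho(r_i)$. Convexity of $\rho$ gives $(r_i-r_j)(s_i-s_j)\ge0$ for all $i,j$. So in at least one of $U$ and $U'$, every point has $|s_i-S(u_i,Y_i)|>\gamma_1$. Since $(f_v)_i-R_2m_i=R_2\sqrt{u_i}\,\big(s_i-S(u_i,Y_i)\big)$, the claim holds with $\gamma_0=\gamma_2\gamma_1^2\min_{U\cup U'}u$. ∎

### E.2 Gaussian comparison

Let $A$ have rows $z_1,\dots,z_n$. In terms of $w=\theta-\hat\theta$, the objective in Eq. (2) is $F(Aw)+\Lambda(w)$, where
$$F(x)=\sum_i\rho(\eta_i+\sqrt{t_i}x_i),\qquad\Lambda(w)=\frac\lambda{2b}\|\theta-w\|^2 .$$
Condition on $(\theta,t,\eta)$. The sets $K_c=\{F\le c\}$, $c\ge0$, are compact and convex, and $K_0$ is a single point $x^0$. Since $N_a>0$, the noise is not constant. Since also all but $O_{\rm P}(d)$ of the $t_i$ are at most $1$, we have $\|x^0\|^2=\Omega(n)$ w.h.p.

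Let $\operatorname{sd}(x,K)=\max_{\|u\|=1}\min_{x'\in K}u^\top(x-x')$ be the signed distance. It is convex and $1$-Lipschitz in $x$. It equals the distance to $K$ outside $K$ and is nonpositive inside. For $j=1,2$ define
$$\phi_j(c)=\min\Big\{\operatorname{sd}\big(|w|Z,\,K_{c-\Lambda(w)}\big)-G^\top w/\sqrt d\ :\ |w|\le R_j,\ \Lambda(w)\le c\Big\}.$$
Let $E_j(c)$ be the event that some $w$ with $|w|\le R_j$ has objective at most $c$. We use the following result [18, Theorem 3].

> **Convex Gaussian min-max theorem.** Let $\Gamma$, $Z$, $G$ have i.i.d. standard Gaussian entries. Let $w$ and $u$ range over compact convex sets, and let $\psi$ be continuous and convex–concave. Put
> $$\Phi=\min_w\max_u\{u^\top\Gamma w+\psi(w,u)\},\qquad\phi=\min_w\max_u\{\|w\|Z^\top u-\|u\|G^\top w+\psi(w,u)\}.$$
> Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$ and $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$ for all real $x$.

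Take $\Gamma=\sqrt d\,A$ and $\psi(w,u)=-\sqrt d\,\max\{u^\top x:x\in K_{c-\Lambda(w)}\}$. Let $u$ range over the unit ball and $w$ over the set in the definition of $\phi_j(c)$. The function $\psi$ is convex in $w$ because $\{(w,x):F(x)+\Lambda(w)\le c\}$ is convex. It is continuous because compact sublevel sets of a continuous convex function vary continuously with the level.

Here $\Phi=\sqrt d\,\min_w\operatorname{dist}(Aw,K_{c-\Lambda(w)})$, which vanishes exactly on $E_j(c)$, and $\phi=\sqrt d\,\max(\phi_j(c),0)$. Letting $x\downarrow0$ gives
$$\mathbb P\big(E_j(c)\big)\le2\mathbb P\big(\phi_j(c)\le0\big),\qquad\mathbb P\big(E_j(c)\text{ fails}\big)\le2\mathbb P\big(\phi_j(c)>0\big). \tag{13}$$
Each $\phi_j(c)$ is $2$-Lipschitz in $(Z,G)$, so it lies within $O_{\rm P}(1)$ of its conditional mean.

The mean $\mathbb E\phi_1(c)$ is continuous in $c$ and tends to $-\infty$ as $c\to\infty$. At the smallest admissible level, $c=\min_{|w|\le R_1}\Lambda(w)$, it is at least
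$$\mathbb E\operatorname{dist}(x^0,\mathbb RZ)-R_1\sqrt d\ \ge\ (1-1/n)\|x^0\|-R_1\sqrt d\ \gg\ \sqrt d.$$
We can therefore fix $c$, depending on $(\theta,t,\eta)$, with $\mathbb E\phi_1(c)=\zeta^2\sqrt d$. By Eq. (13), $E_1(c)$ fails w.h.p.

If $\mathbb E\phi_2(c)\le-\zeta^2\sqrt d$, then $E_2(c)$ holds w.h.p., so no minimiser has $|w|\le R_1$. Otherwise, with conditional probability tending to one,
$$\phi_1(c)\le2\zeta^2\sqrt d\qquad\text{and}\qquad\phi_2(c)\ge-2\zeta^2\sqrt d. \tag{14}$$
It remains to show that Eq. (14) has vanishing unconditional probability when $\zeta$ is small.

### E.3 The equality case

Assume Eq. (14). All estimates below hold outside an event of vanishing probability.

**Two test points.** Let $w_1$ attain $\phi_1(c)$, and put $K=K_{c-\Lambda(w_1)}$. Reflection through the line $\mathbb R\theta$ preserves $|w|$ and $\Lambda(w)$. By minimality, the component of $w_1$ orthogonal to $\theta$ therefore has nonnegative inner product with $G$. Hence $G^\top w_1/d\ge-o(1)$.

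Let $\omega$ be the unit vector in the direction of
$$G/\|G\|+\big(|\theta|^{-1/2}+d^{-1/4}\big)\,\theta/\|\theta\|.$$
Since $|\theta|\to\infty$, we have $\|\omega-G/\sqrt d\|=o(1)$ and $\theta^\top\omega\ge2\sqrt d$. Put $w_2=w_1+s\sqrt d\,\omega$, with $s>0$ chosen so that $|w_2|=R_2$. Writing $\ell=R_2-|w_1|$, we have $\zeta\le\ell\le s\le3$. Also
$$\|\theta-w_2\|^2-\|\theta-w_1\|^2=s\sqrt d\,(w_1+w_2-2\theta)^\top\omega\le0 .$$
So $w_2$ is feasible for $\phi_2(c)$, and $K_{c-\Lambda(w_2)}\supseteq K$.

Put $\Delta_j=\operatorname{sd}(|w_j|Z,K)/\sqrt d$ and $g_j=G^\top w_j/d$. Eq. (14) and the construction give
$$\Delta_1\le g_1+2\zeta^2,\qquad\Delta_2\ge g_2-2\zeta^2,\qquad g_2=g_1+s+o(1),\qquad-o(1)\le g_1\le|w_1|+o(1). \tag{15}$$
In particular, $\Delta_2-\Delta_1\ge(1-5\zeta)s$, $\ \Delta_2\ge\zeta/2$ and $\Delta_1\le2$.

**The normal vector.** Let $x$ be the projection of $R_2Z$ onto $K$, and put $f=R_2Z-x$. Then $\|f\|=\Delta_2\sqrt d$, and $1\le\|f\|\le2\sqrt d+R_2\|Z\|\le n$. The bound $\Delta_1\le2$ excludes $K=\{x^0\}$. Slater's condition thus gives $f\in v\,\partial F(x)$ for some $v>0$. Coordinatewise, this says that $f=f_v$.

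The convex function $r\mapsto\operatorname{sd}(rZ,K)$ has derivative $Z^\top\hat f_v$ at $r=R_2$. By Lemma E.1(a)–(b),
$$(1-5\zeta)\ell\le(1-5\zeta)s\le\Delta_2-\Delta_1\le\ell\Big(\frac{m^\top\hat f_v}{\sqrt d}+o(1)\Big)\le(1+2\zeta)\ell. \tag{16}$$
We draw three consequences, in which the implied constants are absolute.

1. By Eq. (16), $m^\top\hat f_v=(1+O(\zeta))\sqrt d$.
2. By Eqs. (15) and (16), $\Delta_2\le|w_1|+\ell+O(\zeta)=1+O(\zeta)$.
3. Convexity of the norm gives $\ell\le s\,\omega^\top w_2/\|w_2\|$, and Eq. (16) gives $\ell/s\ge1-O(\zeta)$. Hence $g_2\ge R_2\ell/s-o(1)\ge1-O(\zeta)$, and so $\Delta_2\ge1-O(\zeta)$.

Together with $\|m\|^2=(1+O(\zeta))d$, these yield
$$\frac1d\|f_v-R_2m\|^2=\Delta_2^2+\frac{R_2^2\|m\|^2}{d}-2R_2\Delta_2\frac{m^\top\hat f_v}{\sqrt d}=O(\zeta).$$
This contradicts Lemma E.1(c) once $\zeta$ is small enough in terms of $\gamma_0$. ∎
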